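\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\kkt}{\mathtt{kktL}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{A Klee--Minty example for the augmented Lagrangian method with exact multipliers in composite $\ell_0$-$\ell_2$ regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ren and Xiao proposed two augmented Lagrangian algorithms with exact multipliers for minimizing $\frac12\|Au-b\|^2+\lambda\|Wu\|_0+\frac\beta2\|Wu\|^2$, one for $W$ of full row rank and one for arbitrary $W$. We show that the second can need exponentially many iterations even when $A$ and $W$ are $n\times n$ matrices within distance $1/n$ of the identity. For each fixed penalty $\rho\ge2(1+\beta)$ we construct data and a starting point, of norm $\exp(O(n\log n))$, on which the supports of the iterates count in binary through $2^{n-1}-1$ sets before the algorithm stops. This holds for every choice of proximal parameters in $[0,\rho]$. For $\rho\ge9(1+\beta)$ we prove a matching upper bound: with $\lambda$ and the tolerance equal to one, the worst case over near-identity instances with data of norm at most $D$ is $\Theta(2^n\frac{\rho}{1+\beta}\log D)$ iterations, once $\log D$ exceeds a constant multiple of $n\log(n\rho)$. With fixed parameters, the full-row-rank algorithm needs only $O(\log D+n\log n)$ iterations on the same instances. We also give a single instance on which every $\rho\ge2(1+\beta)$ leads to $2^{\Omega(n^{1/4})}$ iterations.
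\end{abstract}

\noindent{\bf Keywords.} Augmented Lagrangian method, exact multipliers, $\ell_0$-$\ell_2$ regularization, iteration complexity, exponential lower bound.

\medskip
\noindent{\bf AMS subject classifications.} 65K05, 90C26, 90C60.

\section{Introduction}

Many inverse problems have solutions that are sparse after a linear transform, such as a difference operator or a wavelet frame. To promote this sparsity together with smoothness, Song et al.\ \cite{Song} introduced a composite $\ell_0$-$\ell_2$ model. With a least-squares fidelity term it reads
\begin{equation}\label{model}
\min_{u\in\R^n}\ F(u):=q(u)+\lambda\|Wu\|_0,\qquad q(u):=\frac12\|Au-b\|^2+\frac\beta2\|Wu\|^2,
\end{equation}
where $\lambda,\beta>0$ and $W\in\R^{m\times n}$.

For $W=I$ the standard method is iterative hard thresholding \cite{BD}. Lu \cite{Lu} bounded its number of support changes by a multiple of the initial objective gap and derived iteration bounds from this. For other $W$ one usually introduces a splitting variable $y=Wu$, and the convergence theory commonly requires $W$ to have full row rank \cite{LP}.

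Ren and Xiao \cite{RX} recently proposed to compute the multiplier of the constraint $y=Wu$ directly from the stationarity equation. Their first algorithm, ALMEMfrr, is designed for full row rank, and they prove that its bounded runs converge linearly for suitable parameters. Their second algorithm, ALMEMgc, lets the multiplier depend on the support of $y$ and applies to every $W$. For ALMEMgc they prove, under further assumptions, that accumulation points satisfy the KKT conditions, but they give no rate. One would hope to strengthen this to an iteration bound that is polynomial in the dimension and in the logarithm of the size of the data, at least for well-conditioned problems.

We show that no such bound holds, and we determine the best possible one for matrices near the identity. In the following summary the proximal parameters lie in $[0,\rho]$, as they do in the analysis of \cite{RX}.

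\begin{itemize}
\item For every $\rho\ge2(1+\beta)$ there is an instance with $A$ and $W$ close to the identity on which ALMEMgc visits $2^{n-1}-1$ supports before it stops (Theorem \ref{thm:main}). All subproblems along the way have explicit solutions.
\item Tuning $\rho$ to the data does not restore a polynomial bound. One instance forces $2^{\Omega(n^{1/4})}$ iterations for all $\rho\ge2(1+\beta)$ (Theorem \ref{thm:all}).
\item Let $\rho\ge9(1+\beta)$, and normalize $\lambda$ and the tolerance to one. For near-identity instances with data of norm at most $D$, and $D$ large enough, the worst-case iteration count is $2^n\frac\rho{1+\beta}\log D$ up to absolute constants (Corollary \ref{cor:tight}).
\item With fixed parameters, ALMEMfrr needs $O(\log D+n\log n)$ iterations on that class (Theorem \ref{thm:frr}). Thus the extension to arbitrary $W$ can cost a factor of order $2^n$ on problems to which both algorithms apply.
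\end{itemize}
In the lower bounds the starting point is part of the instance, and the data are exponentially large. Theorem \ref{thm:upper} shows that large data are unavoidable when $\rho\ge9(1+\beta)$ is fixed.

The closest earlier results are the exponential examples of Klee and Minty \cite{KM} for the simplex method, of G\"artner, Jaggi and Maria \cite{GJM} and Mairal and Yu \cite{MY} for regularization paths, and of Vattani \cite{Vat} for $k$-means. From this line of work we take the idea of placing variables on widely separated scales, so that a change on one scale makes the other variables repeat their work. Our mechanism comes from the support-dependent multiplier and needs no ill-conditioning. In this it also differs from hardness results for sparse least squares that are driven by the condition number \cite{LMW}. Multipliers that are functions of the primal variable go back to Fletcher \cite{Fle}. On a fixed support, the merit function of \cite{RX} is Fletcher's penalty function with a quadratic term, and identity \eqref{hC} below is a form of the known Hessian computation for that function \cite[Section 3]{EFOS}.

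We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|d\|_B^2=d^\top Bd$. For $\cC\subset[m]$, the matrix $W_\cC$ consists of the \emph{rows} of $W$ indexed by $\cC$, and $P_\cC=W_\cC^\dagger W_\cC$ is the orthogonal projector onto their span. The Hessian of $q$ is $Q$, and $\mathbf 1$ is the vector of ones. Logarithms are natural, and $\log_+=\max\{\log,0\}$.

Section \ref{sec:alg} recalls the two algorithms. Section \ref{sec:lower} contains the construction and the lower bounds, Section \ref{sec:upper} the upper bounds, and Section \ref{sec:end} some concluding remarks.

\section{Augmented Lagrangian method with exact multipliers}\label{sec:alg}

Both algorithms of \cite{RX} use a penalty $\rho>0$ and proximal parameters $t_k\ge0$. They start from $u^0$ and $y^0=Wu^0$. Given a multiplier $z^k$, they compute
\begin{equation}\label{ustep}
u^{k+1}=\argmin_u\Big\{q(u)+\langle Wu-y^k,z^k\rangle+\frac\rho2\|Wu-y^k\|^2+\frac{t_k}2\|u-u^k\|^2\Big\}.
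\end{equation}
With $d^k=u^{k+1}-u^k$ and $B_k=Q+\rho W^\top W+t_kI$, this is the linear system
\begin{equation}\label{system}
B_kd^k=r^k:=-\nabla q(u^k)-W^\top z^k-\rho W^\top(Wu^k-y^k).
\end{equation}
We use the stopping test $\kkt_k\le\tol$ of \cite[Section 4]{RX}, where
\[
\kkt_k^2=\|r^k\|^2+\big\|\big(z^k+\rho(Wu^k-y^k)\big)_{\supp y^k}\big\|^2 .
\]
In both cases the merit function is
\begin{equation}\label{merit}
h(u,y)=q(u)+\langle Wu-y,z\rangle+\frac\rho2\|Wu-y\|^2+\lambda\|y\|_0,
\end{equation}
where $z$ is the function of $(u,y)$ specified below. We write $h_k=h(u^k,y^k)$ and $\cC^k=\{j:y^k_j=0\}$.

\subsection{The method for full-row-rank $W$}
Here the multiplier is $z(u)=-(W^\dagger)^\top\nabla q(u)$.

\begin{algorithm}[ALMEMfrr]\label{alg:frr}
For $k=0,1,\dots$:

Step 1. Compute $u^{k+1}$ from \eqref{ustep} with $z^k=z(u^k)$.

Step 2. Take $y^{k+1}\in\argmin_y\{h(u^{k+1},y)+\frac{t_k}2\|y-y^k\|^2\}$.
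\end{algorithm}

\subsection{The method for general $W$}
If $y$ has zero set $\cC$, the multiplier $z(u,y)$ equals $-(W_\cC^\dagger)^\top\nabla q(u)$ on $\cC$ and vanishes elsewhere.

\begin{algorithm}[ALMEMgc]\label{alg:gc}
For $k=0,1,\dots$:

Step 1. Compute $u^{k+1}$ from \eqref{ustep} with $z^k=z(u^k,y^k)$.

Step 2. Take $y^{k+1}\in\argmin_y h(u^{k+1},y)$.
\end{algorithm}

A \emph{run} is a sequence generated in this way for as long as Step 2 has a solution. Ties may be broken arbitrarily, and $t_k$ may depend on the earlier iterates. For $\cC\subset[m]$ put
\begin{equation}\label{hC}
\begin{aligned}
h_\cC(u)&:=q(u)-\langle P_\cC u,\nabla q(u)\rangle+\frac\rho2\|W_\cC u\|^2+\lambda(m-|\cC|)\\
&\phantom{:}=q(u-P_\cC u)+\frac12\big(\rho\|W_\cC u\|^2-\|P_\cC u\|_Q^2\big)+\lambda(m-|\cC|).
\end{aligned}
\end{equation}
The second line follows from Taylor's formula for the quadratic $q$.

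\begin{lemma}\label{lem:basic}
For the merit function of Algorithm \ref{alg:gc} and any $y$ with zero set $\cC$,
\begin{equation}\label{hsplit}
h(u,y)=h_\cC(u)+\frac\rho2\sum_{j\notin\cC}\big((Wu)_j-y_j\big)^2 .
\end{equation}
In every run, with $\cC=\cC^k$, we have $h_k=h_\cC(u^k)$, $\kkt_k=\|r^k\|$ and
\begin{equation}\label{res}
r^k=-(I-P_\cC)\nabla q(u^k)-\rho W_\cC^\top W_\cC u^k .
\end{equation}
\end{lemma}

\begin{proof}
The definition of $z=z(u,y)$ gives $W^\top z=-P_\cC\nabla q(u)$ and $\langle y,z\rangle=0$, which proves \eqref{hsplit}. Small changes in the nonzero entries of $y$ do not alter $\cC$. Hence a minimizer in Step 2 agrees with $Wu^{k+1}$ on its support. Since also $y^0=Wu^0$, the other assertions follow.
\end{proof}

\section{Lower bounds for Algorithm \ref{alg:gc}}\label{sec:lower}

The algorithm depends on $A$, $b$ and $\beta$ only through $q$. Dividing $q,\lambda,\rho,t_k$ by $1+\beta$ leaves the iterates unchanged and divides $\kkt_k$ by $1+\beta$. In Sections \ref{sec:con}--\ref{sec:phase} we work with these rescaled quantities and prescribe $q$ directly. We recover $A$ and $b$ in Section \ref{sec:main}.

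\subsection{Construction of the example}\label{sec:con}

Let $m=n=\ell+1\ge2$. Fix $\tau\ge\max\{\tol,\sqrt\lambda\}$ and numbers $\rho_0,K,\Lambda$ with
\begin{equation}\label{params}
\rho_0\ge2,\qquad K\ge1000,\qquad \Lambda\ge\rho_0K,\qquad K\ge200\,n\log\Lambda .
\end{equation}
In particular $\Lambda\ge2K$, $\log\Lambda>7$ and $K>1400n$. For $j\in[\ell]$ set
\[
\eps=\Lambda^{-6},\qquad s_j=\eps^{-3(j-1)}\exp(9K)\,\tau,\qquad
w_j=-\frac{\eps}{\rho_0}\Big(1-\frac{2-j/\ell}{4K}\Big),
\]
and let $\delta=\eps^3s_1$ and $V=20ns_\ell$. Writing $u=(x,v)\in\R^\ell\times\R$, define
\begin{equation}\label{example}
p=v-V+\eps\mathbf 1^\top x,\qquad q(u)=\frac12\|x-s\|^2+\frac12p^2,\qquad Wu=(x,\ v+w^\top x).
\end{equation}
The starting point is determined by $x^0=(\delta,0,\dots,0)$ and $p^0=0$. We analyze all runs with
\begin{equation}\label{range}
\rho\ge2,\qquad \Big(1-\frac1{2K}\Big)\rho_0\le\rho\le\rho_0,\qquad 0\le t_k\le\rho .
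\end{equation}

Put $\alpha_j=1+\rho w_j/\eps$ and $T_j=(1+1/\rho)/\alpha_j$. With $\eta=1-\rho/\rho_0\in[0,\frac1{2K}]$ we have $\alpha_j=\eta+(1-\eta)\frac{2-j/\ell}{4K}$, so $\alpha_j-\alpha_{j+1}\ge\frac1{8K\ell}$. It follows that
\begin{equation}\label{alpha}
\frac1{4K}\le\alpha_j\le\frac1K,\qquad K\le T_j\le6K,\qquad T_{j+1}-T_j\ge\frac K{8\ell}\ge25\log\Lambda .
\end{equation}

The coordinates $x_j$ will be the digits of a counter, with $x_j\approx s_j$ for one and $x_j\approx0$ for zero. When a digit starts to rise, it pushes all smaller digits, and all digits that are zero, to negative values. Step 2 then holds them at zero. The last coordinate responds with a delay and begins to push $x_j$ upward at time $T_j$. Since $T_j$ increases with $j$, the lowest zero digit is released first. This is binary addition of one.

\subsection{Solution of subproblems}

Let $\gamma_k=1/(1+\rho+t_k)$. From \eqref{example} we get $B_k=\gamma_k^{-1}I+G$, where $G$ is symmetric with
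\begin{equation}\label{G}
G_{jl}=\eps^2\Big(1+\frac{(1-\alpha_j)(1-\alpha_l)}\rho\Big),\qquad G_{jn}=\eps\alpha_j,\qquad G_{nn}=0\qquad(j,l\in[\ell]).
\end{equation}
The entries of $G$ are nonnegative, and each row sums to at most $\eps$. Step 1 becomes
\begin{equation}\label{d}
d^k=\gamma_k(r^k-Gd^k).
\end{equation}
For $j\in[\ell]$ define
\[
g_j=-\partial_jq=s_j-x_j-\eps p,\qquad \phi_j=x_j\Big(g_j+\frac\rho2x_j\Big).
\]
If $y^k_n\ne0$, then $P_{\cC^k}$ is a coordinate projection, and \eqref{res} gives
\begin{equation}\label{r}
r_j^k=g_j^k\ \text{ if }y_j^k\ne0,\qquad r_j^k=-\rho x_j^k\ \text{ if }y_j^k=0\qquad(j\in[\ell]),\qquad r_n^k=-p^k.
\end{equation}
The next lemma solves Step 2.

\begin{lemma}\label{lem:y}
Suppose $\|x\|_\infty\le3s_\ell$ and $|p|\le s_\ell$. Then $h(u,\cdot)$ has a minimizer, and every minimizer $y$ has $y_n\ne0$. For $j\in[\ell]$, it has $y_j=0$ if $\phi_j<\lambda$, and $y_j\neq0$ if $\phi_j>\lambda$.
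\end{lemma}

\begin{proof}
We have $\|\nabla q(u)\|\le5\sqrt n\,s_\ell$ and $(Wu)_n=V+p+(w-\eps\mathbf 1)^\top x\ge18ns_\ell$. Since $\|W-I\|\le\frac12$, we also have $\|P_\cC u\|\le2\|W_\cC u\|$ for all $\cC$. Thus, if $n\in\cC$,
\[
h_\cC(u)-q(u)\ge\|W_\cC u\|\big(\|W_\cC u\|-10\sqrt n\,s_\ell\big)>\lambda n=h_\varnothing(u)-q(u).
\]
If $\cC\subset[\ell]$, then $h_\cC(u)=q(u)+\lambda n+\sum_{j\in\cC}(\phi_j-\lambda)$. A set $\cC$ that minimizes $h_\cC(u)$ therefore omits $n$ and contains every $j$ with $x_j=0$. So it is the zero set of the vector that vanishes on $\cC$ and agrees with $Wu$ elsewhere. The lemma now follows from \eqref{hsplit}.
\end{proof}

\subsection{Analysis of one increment}\label{sec:phase}

For $0\le N<2^\ell$ define $J_N\subset[\ell]$ by $N=\sum_{j\in J_N}2^{j-1}$. Let $s^{(N)}$ agree with $s$ on $J_N$ and vanish elsewhere. For $1\le N<2^\ell$ we call an iterate \emph{$N$-ready} if
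\[
\|x-s^{(N-1)}\|_\infty\le\delta,\qquad |p|\le\delta,\qquad \supp y=J_{N-1}\cup J_N\cup\{n\}.
\]
The starting point is $1$-ready.

In this subsection we fix an $N$-ready iterate and give it the index $k=0$. Put
\[
J=J_N,\qquad Z=[\ell]\setminus J,\qquad i=\min J,\qquad S=s_i .
\]
Then $J_{N-1}=(J\setminus\{i\})\cup[i-1]$. Define
\[
\theta_k=\frac{\gamma_k}{1-\gamma_k}=\frac1{\rho+t_k},\qquad \sigma_k=\sum_{l<k}\theta_l,\qquad E_k=S\prod_{l<k}(1-\gamma_l).
\]
By \eqref{range} and $1-\gamma_k=1/(1+\theta_k)$,
\begin{equation}\label{clock}
\frac1{3\rho}\le\gamma_k\le\frac1{1+\rho}\le\frac13,\qquad \frac1{2\rho}\le\theta_k\le\frac1\rho,\qquad S\exp(-\sigma_k)\le E_k\le S\exp(-\sigma_k/2).
\end{equation}
We measure the error $e^k=x^k-s^{(N)}$ and the quantity $p^k$ by
\[
\xi_i^k=-\frac{e_i^k}{E_k},\qquad \xi_j^k=\frac{e_j^k}{\eps^2E_k}\quad(j\ne i),\qquad \pi^k=\frac{p^k}{\eps E_k}.
\]

An index $k\ge1$ is \emph{regular} if $J\cup\{n\}\subset\supp y^k$, and every $j\in Z\cap\supp y^k$ has $x_j^k<0$ and $\phi_j^k>0$. The index $0$ is regular by convention. If $k\ge1$ is regular and $j\in Z\cap\supp y^k$, then $g_j^k+\frac\rho2x_j^k<0$. Together with $s_j>0$ this gives
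\begin{equation}\label{trap}
|x_j^k|-\eps|p^k|\le r_j^k\le\rho|x_j^k| .
\end{equation}
Because of \eqref{trap}, we do not need to know when each coordinate in $Z$ leaves the support.

\begin{lemma}\label{lem:est}
Suppose that $\sigma_k\le7K$ and that all indices smaller than $k$ are regular. Then
\begin{equation}\label{est}
|\xi_i^k-1|\le\eps,\qquad |\xi_j^k|\le\Lambda^3\quad(j\ne i),\qquad |\pi^k-\sigma_k|\le8 .
\end{equation}
If $k$ is regular too, then for every $j\in[\ell]$ there is $\omega_j^k\in[-20,20]$ with
\begin{equation}\label{push}
x_j^{k+1}=x_j^k+\gamma_kr_j^k+\eps^2\gamma_k^2E_k\,\alpha_j\big(\sigma_k-T_j+\omega_j^k\big).
\end{equation}
\end{lemma}

\begin{proof}
We prove by induction that
\begin{equation}\label{ind}
|\xi_i^k-1|\le\eps^3+5\Lambda\eps^2\sigma_k,\qquad |\xi_j^k|\le X_k:=1+5\Lambda\sigma_k\quad(j\neq i),\qquad |\pi^k-\sigma_k|\le\eps^2+\frac{\sigma_k}K .
\end{equation}
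For $\sigma_k\le7K$ these bounds imply \eqref{est} and $|\pi^k|\le4\Lambda$. They hold at $k=0$, because $\delta\le\eps^3S$ and $s_j\le\eps^3S$ for $j<i$. Assume them at a regular index $k$ with $\sigma_k\le 7K$. We drop this index and mark the next iterate by $+$.

Let $j\in[\ell]\setminus\{i\}$. Unless $k=0$ and $j<i$, we have
\begin{equation}\label{rj}
|r_j|\le\rho|e_j|+\eps|p|,\qquad |e_j+\gamma r_j|\le(1-\gamma)|e_j|+\gamma\eps|p| .
\end{equation}
Indeed, $r_j=-e_j-\eps p$ if $j\in J$, and $r_j=-\rho e_j$ if $y_j=0$. In the remaining case $e_j=x_j<0$, and \eqref{trap} applies. If $k=0$ and $j<i$, then $|r_j|\le2\delta\le|e_j|$ and
\begin{equation}\label{first}
|e_j+\gamma r_j|\le s_j+3\delta\le4\eps^3S .
\end{equation}
So in every case
\begin{equation}\label{rj2}
|r_j|\le2\rho\Lambda^3\eps^2E,\qquad |e_j+\gamma r_j|\le\eps^2E\big((1-\gamma)X_k+4\gamma\Lambda\big).
\end{equation}

Next, $r_i=E(\xi_i-\eps^2\pi)$ and $r_n=-\eps E\pi$. Hence $\|r\|_\infty\le2E$, and \eqref{d} yields $\|d\|_\infty\le3\gamma E\le E$. The last row of \eqref{d} gives
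\begin{equation}\label{dn}
d_n=-\gamma\eps E(\pi+\omega')\quad\text{with }|\omega'|\le1 .
\end{equation}
By \eqref{G}, for every $j\in[\ell]$,
\begin{equation}\label{Gd}
|(Gd)_j|\le\gamma\eps^2E\Big(\frac92\ell+\frac{4\Lambda+1}K\Big)\le\Lambda\eps^2E .
\end{equation}
Substituting \eqref{rj2} and \eqref{Gd} into \eqref{d}, we obtain
\begin{equation}\label{lead}
|d_i-\gamma E|+\sum_{j\in[\ell]\setminus\{i\}}|d_j|\le\gamma E\big(\eps+5\Lambda\eps^2+3\ell\rho\Lambda^3\eps^2\big)\le3\eps\gamma E .
\end{equation}

We have $e_j^+=e_j+\gamma r_j-\gamma(Gd)_j$ and $E^+=(1-\gamma)E$. Therefore \eqref{rj2} and \eqref{Gd} give $|\xi_j^+|\le X_k+5\Lambda\theta$ for $j\ne i$. Likewise $r_i=-e_i-\eps p$ gives $|\xi_i^+-\xi_i|\le5\Lambda\eps^2\theta$. Finally, by the last row of \eqref{d},
\[
p^+=p+d_n+\eps\sum_{j\le\ell}d_j=(1-\gamma)p+\eps\sum_{j\le\ell}(1-\gamma\alpha_j)d_j .
\]
With \eqref{lead} this gives $|\pi^+-\pi-\theta|\le\theta(\gamma\alpha_i+3\eps)\le\theta/K$. Thus \eqref{ind} holds at $k+1$.

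To prove \eqref{push}, combine \eqref{G}, \eqref{dn} and \eqref{lead}:
\[
-\frac{(Gd)_j}{\eps^2\gamma E}=\alpha_j(\pi+\omega')-\frac{G_{ji}}{\eps^2}+\omega'',\qquad |\omega''|\le\frac92\eps\le\alpha_j .
\]
Here $|\pi-\sigma|\le8$, and $|G_{ji}/\eps^2-\alpha_jT_j|\le(\alpha_i+\alpha_j)/\rho\le3\alpha_j$ by \eqref{alpha}. The right-hand side thus differs from $\alpha_j(\sigma-T_j)$ by at most $13\alpha_j$.
\end{proof}

We can now show that the counter advances by exactly one.

\begin{lemma}\label{lem:phase}
Starting from an $N$-ready iterate, the run reaches an index $k_1\ge\rho K/2$ with $\supp y^{k_1}=J_N\cup\{n\}$. If $N<2^\ell-1$, it later reaches an $(N+1)$-ready iterate. Up to and including these indices, Step 2 is solvable and $\kkt_k>\tau$.
\end{lemma}

\begin{proof}
If $Z\ne\varnothing$, let $i'=\min Z$, $T=T_{i'}$ and $\Sigma=T+25\log\Lambda-21$. If $Z=\varnothing$, let $\Sigma=K$. By \eqref{params} and \eqref{alpha}, we have $K\le\Sigma\le7K$, and $\Sigma\le T_j-21$ for all $j\in Z\setminus\{i'\}$.

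Let $k\ge1$ satisfy $\sigma_k\le\Sigma$, and suppose that all earlier indices are regular. By \eqref{est}, Lemma \ref{lem:y} applies at $u^k$, so $y^k$ exists. We record three facts about such a $k$.

\smallskip
(a) \emph{$J\cup\{n\}\subset\supp y^k$ and $\kkt_k>\tau$.}
By \eqref{est}, $x_j^k\ge s_j/2$ for $j\in J\setminus\{i\}$, and
\[
x_i^k\ge S-(1+\eps)E_1\ge(\gamma_0-\eps)S\ge S/(4\rho).
\]
For $j\in J$, the inequality $\rho\ge2$ gives $g_j^k+\frac\rho2x_j^k\ge s_j-\eps|p^k|\ge s_j/2$. Hence $\phi_j^k\ge s_1^2/(8\rho)>\lambda$, and $y_j^k\neq0$. Moreover,
\[
\kkt_k\ge|r_i^k|\ge E_k/2\ge\tfrac12\exp(-7K)s_1>\tau .
\]
This last estimate also holds at $k=0$.

\smallskip
(b) \emph{If $j\in Z$ and $\sigma_k\le T_j-20$, then $x_j^k\le0$.}
We have $x_j^0+\gamma_0r_j^0\le4\eps^3S$. For $j<i$ this is \eqref{first}, and for $j>i$ it follows from $r_j^0=-\rho x_j^0$ and $|x_j^0|\le\delta$. Since $\alpha_j(T_j-20)\ge\frac12$, equation \eqref{push} gives
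\[
x_j^1\le4\eps^3S-\frac{\eps^2S}{18\rho^2}<0 .
\]
Now let $1\le l<k$ and $x_j^l\le0$. By \eqref{r} and \eqref{trap}, $r_j^l\le\rho|x_j^l|$, so $x_j^l+\gamma_lr_j^l\le0$. The last term in \eqref{push} is nonpositive as well. Hence $x_j^{l+1}\le0$.

\smallskip
(c) \emph{If $\sigma_k\ge K/2$, then $\|e^k\|_\infty\le\delta$, $|p^k|\le\delta$, and $g_j^k+\frac\rho2x_j^k\ge s_1/2$ for all $j\in Z$.}
Indeed, $E_k\le s_\ell\exp(-K/4)\le s_\ell\Lambda^{-50n}\le\delta/2$. The first two bounds follow from \eqref{est}, and they imply $g_j^k+\frac\rho2x_j^k\ge s_j-\rho\delta\ge s_1/2$.

\smallskip
By Lemma \ref{lem:y}, any $j\in Z\cap\supp y^k$ has $\phi_j^k\ge\lambda$, and in particular $x_j^k\neq0$. So (a) and (b) show that $k$ is regular unless
\begin{equation}\label{event}
Z\neq\varnothing,\qquad y_{i'}^k\ne0\qquad\text{and}\qquad x_{i'}^k>0 .
\end{equation}
By (b), this requires $\sigma_k>T-20\ge K-20$.

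Let $k_1$ be the first index with $\sigma_{k_1}\ge K/2$. Then $k_1\ge\rho K/2$ and $\sigma_{k_1}\le(K+1)/2$, so all indices up to $k_1$ are regular. By (b) and (c), $\phi_j^{k_1}\le0$ for every $j\in Z$. Hence $\supp y^{k_1}=J\cup\{n\}$. This completes the proof if $Z=\varnothing$.

Suppose $Z\ne\varnothing$ and that some index $k$ with $\sigma_k\le\Sigma$ is not regular. At the first such index \eqref{event} holds, and $k>k_1$. By (b) and (c), $y_j^k=0$ for $j\in Z\setminus\{i'\}$. Thus $\supp y^k=J\cup\{i',n\}=J_N\cup J_{N+1}\cup\{n\}$. By (c), the iterate is $(N+1)$-ready.

It remains to exclude that all $k$ with $\sigma_k\le\Sigma$ are regular. In that case (c) and the definition of regularity give $y_{i'}^k=0$ whenever $K/2\le\sigma_k\le\Sigma$. For $T+21\le\sigma_k\le\Sigma$, equations \eqref{r} and \eqref{push} then yield
\[
\xi_{i'}^{k+1}\ge\vartheta_k\xi_{i'}^k+\gamma_k\theta_k\alpha_{i'}\ge\vartheta_k\xi_{i'}^k+\Lambda^{-2},\qquad
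\vartheta_k:=\frac{1-\gamma_k\rho}{1-\gamma_k}=\frac{1+t_k}{\rho+t_k}\in\Big(0,\frac34\Big].
\]
Start at the first $k$ with $\sigma_k\ge T+21$, where $\xi_{i'}^k\ge-\Lambda^3$, and take $\lceil21\log\Lambda\rceil$ steps. We arrive at an index $k'$ with $\sigma_{k'}\le T+22+11\log\Lambda\le\Sigma$ and $\xi_{i'}^{k'}\ge\Lambda^{-2}-\Lambda^{-3}\ge\frac12\Lambda^{-2}$. By (c) and \eqref{clock},
\[
\phi_{i'}^{k'}\ge\tfrac14\Lambda^{-2}\eps^2\exp(-7K)s_1^2\ge\tfrac14\Lambda^{-14}\exp(11K)\lambda>\lambda .
\]
Lemma \ref{lem:y} gives $y_{i'}^{k'}\ne0$, a contradiction.
\end{proof}

\subsection{Exponential lower bounds}\label{sec:main}

We first check that the example has the form \eqref{model}.

\begin{lemma}\label{lem:real}
Let $\beta>0$ and $\Lambda\ge2(1+\beta)$. For $q$ and $W$ in \eqref{example}, there are $A\in\R^{n\times n}$ and $b\in\R^n$ such that $(1+\beta)q(u)$ differs from $\frac12\|Au-b\|^2+\frac\beta2\|Wu\|^2$ by a constant, and
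\begin{equation}\label{size}
\|A-I\|\le\frac1K,\qquad\|W-I\|\le\frac1K,\qquad \max\{\|b\|,\|u^0\|\}\le\exp(10K)\,\tau .
\end{equation}
\end{lemma}

\begin{proof}
Each of $\|Q-I\|$, $\|W-I\|$ and $\|W^\top W-I\|$ is at most $2\eps\sqrt\ell$. So $(1+\beta)Q-\beta W^\top W$ is within $2\Lambda\eps\sqrt\ell\le1/K$ of $I$. Let $A$ be its positive definite square root, which is also within $1/K$ of $I$. The minimizer of $q$ is $u^*=(s,V-\eps\mathbf 1^\top s)$. With $b=(1+\beta)A^{-1}Qu^*$, the two quadratics have the same Hessian and the same minimizer. Finally, $\|u^*\|$ and $\|u^0\|$ are at most $22ns_\ell$, and $\|b\|\le22n\Lambda s_\ell\le\Lambda^{18n}s_1\le\exp(K)s_1$.
\end{proof}

From here on, $q,\lambda,\rho,t_k$ again denote the original quantities.

\begin{theorem}\label{thm:main}
Let $\beta,\lambda,\tol>0$, $\rho\ge2(1+\beta)$ and $n\ge2$. Let $K\ge1000$ satisfy $K\ge200n\log(\rho K)$, and put $\tau=\max\{\tol,\sqrt\lambda\}$. There are $A,W\in\R^{n\times n}$ and $b,u^0\in\R^n$ satisfying \eqref{size} with the following property. Every run of Algorithm \ref{alg:gc} with $t_k\in[0,\rho]$ is well defined, and has $\kkt_k>\tol$, up to some index
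\[
k_*\ge\big(2^{n-1}-1\big)\frac{\rho K}{2(1+\beta)} .
\]
For every nonempty $J\subset[n-1]$, the set $J\cup\{n\}$ is the support of some $y^k$ with $k\le k_*$.
\end{theorem}

\begin{proof}
Use the construction with $\rho_0=\rho/(1+\beta)$ and $\Lambda=\rho K$, and take $A,b$ from Lemma \ref{lem:real}. Condition \eqref{params} holds, and the rescaled parameters satisfy \eqref{range}. The starting point is $1$-ready, so we can apply Lemma \ref{lem:phase} for $N=1,\dots,2^{n-1}-1$ in turn. Undoing the rescaling multiplies $\kkt_k$ by $1+\beta>1$.
\end{proof}

The conditions on $K$ hold whenever $K\ge c\,n\log(n\rho)$, for a large absolute constant $c$. For fixed parameters the data can therefore be taken of norm $\exp(O(n\log n))$.

\begin{remark}
The instance itself is easy. All entries of $Wu^*$ are at least $s_1$, so making any of them zero increases $q$ by more than $\lambda n$. The global minimizer of $F$ is therefore the minimizer $u^*$ of $q$.
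\end{remark}

In Theorem \ref{thm:main} the instance depends on $\rho$. The next result lets $\rho$ be chosen after the instance is known.

\begin{theorem}\label{thm:all}
Fix $\beta,\lambda,\tol>0$. For all sufficiently large $n$ there are $A,W\in\R^{n\times n}$ within $O(n^{-1/2})$ of $I$, and $b,u^0$ of norm $\exp(O(\sqrt n))$, with the following property. For every $\rho\ge2(1+\beta)$ and all $t_k\in[0,\rho]$, no run of Algorithm \ref{alg:gc} meets the stopping test within $2^{\lfloor n^{1/4}/8\rfloor}$ iterations.
\end{theorem}

\begin{proof}
Put $\ell=\lfloor n^{1/4}/8\rfloor$, $K=1000\ell^2$, $\Lambda=2(1+\beta)4^\ell K$ and $\tau=\max\{\tol,\sqrt\lambda\}$. For $a=1,\dots,2K\ell$, take the example of dimension $\ell+1$ with $\rho_0=2(1-\frac1{2K})^{-a}$. The largest of these values of $\rho_0$ lies between $2^{\ell}$ and $2\cdot4^\ell$, so \eqref{params} holds for each example when $\ell$ is large. Form their direct sum, which has dimension $2K\ell(\ell+1)\le4000\ell^4<n$. Fill the remaining coordinates with scalar blocks having $A=W=1$, $b=3(1+\beta)\tau$ and $u^0=6\tau$. The bounds on the data follow from \eqref{size}.

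Both subproblems separate over the blocks. A run therefore restricts to a run on each block, with the same $t_k$ and no larger residual. Let $\hat\rho=\rho/(1+\beta)$. If $2\le\hat\rho\le2^\ell$, then \eqref{range} holds for one of the blocks. By Lemma \ref{lem:phase}, its residual exceeds $\tol$ for at least $(2^\ell-1)K\ge2^\ell$ iterations.

If $\hat\rho>2^\ell$, consider a scalar block. After rescaling, its quadratic is $\frac12(u-3\tau)^2$ up to a constant. For $u\ge3\tau$ we have $u(3\tau-u+\hat\rho u/2)\ge9\tau^2>\lambda$, so Step 2 selects $y=u$. By \eqref{system}, each iteration multiplies $u^k-3\tau$ by a factor between $\hat\rho/(1+\hat\rho)$ and $1$. The residual is thus at least $3\tau\exp(-k/\hat\rho)$, which exceeds $\tol$ for $k\le\hat\rho$.
\end{proof}

\begin{remark}
The descent conditions of \cite[Lemma 3.15]{RX} imply $\rho\ge t_k\ge4\|Q\|$ as soon as some $W_{\cC^k}$ is nonzero. In Theorem \ref{thm:all} we have $W_{\cC^0}\ne0$ and $\|Q\|\ge1+\beta$, so the theorem covers all parameters allowed there. The convergence theorem of \cite{RX} also requires $\rho$ to be large relative to the multipliers, and $|Wu^k|$ eventually to avoid a certain interval. We do not impose these two conditions in Theorem \ref{thm:main}. Theorem \ref{thm:all} includes any run that satisfies them.
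\end{remark}

\section{Upper bounds}\label{sec:upper}

In this section $W\in\R^{m\times n}$ is any nonzero matrix. Put $\chi=\max_\cC\|W_\cC^\dagger\|$ and $\Delta=F(u^0)-\min F$. If $W$ has full row rank, then $\chi=\|W^\dagger\|$. We assume
\begin{equation}\label{ass}
0\prec\mu I\preceq Q\preceq\nu I,\qquad \rho\ge\frac{8\nu^2\chi^4\|W\|^2}\mu,\qquad 0\le t_k\le\bar t .
\end{equation}
Since $\chi\|W\|\ge1$, this implies $\nu\chi^2/\rho\le\mu/(8\nu)\le1/8$. We also set
\[
F_\cC=\min\{q(u):W_\cC u=0\}+\lambda(m-|\cC|),
\]
and note that $F_\cC\ge\min F$.

\subsection{Complexity of Algorithm \ref{alg:gc}}

The descent estimate in the next proof is a variant of \cite[Lemma 3.15]{RX} that needs no positive lower bound on $t_k$.

\begin{theorem}\label{thm:upper}
Assume \eqref{ass}, and let $\Gamma=\nu+\rho\|W\|^2+\bar t$. In any run of Algorithm \ref{alg:gc}, the number of indices $k$ with $\kkt_k>\tol$ is at most
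\[
\min\Big\{2^m\Big(1+\frac{4\Gamma}\mu\log_+\frac{4\Gamma\Delta}{\tol^2}\Big),\ \frac{4\Gamma\Delta}{\tol^2}\Big\}.
\]
\end{theorem}

\begin{proof}
Write $\cC=\cC^k$, $\mathcal I=[m]\setminus\cC$ and $P=P_\cC$, and drop the index from $d,r,t,B$. The objective in \eqref{ustep} decreases by $\frac12\|d\|_B^2$ from $u^k$ to $u^{k+1}$. On $\cC$, the multiplier $z(\cdot,y^k)$ changes by $-(W_\cC^\dagger)^\top Qd$. Hence
\begin{equation}\label{dec}
h_k-h(u^{k+1},y^k)=\frac12\|d\|_B^2+\frac t2\|d\|^2+\langle Pu^{k+1},Qd\rangle .
\end{equation}
Applying $P$ to \eqref{system} and using \eqref{res}, we get
\[
\rho W_\cC^\top W_\cC u^{k+1}=-P\big(Q+tI+\rho W_{\mathcal I}^\top W_{\mathcal I}\big)d .
\]
Thus $\|Pu^{k+1}\|\le\chi^2\big((\nu+t)\|d\|/\rho+\|W\|\|Wd\|\big)$. By Young's inequality and \eqref{ass},
\[
|\langle Pu^{k+1},Qd\rangle|\le\frac{\mu+t}8\|d\|^2+\frac{\nu^2\chi^4\|W\|^2}\rho\|d\|^2+\frac\rho4\|Wd\|^2\le\frac14\|d\|_B^2 .
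\]
Since $\|d\|_B^2=r^\top B^{-1}r\ge\|r\|^2/\Gamma$, we conclude that
\begin{equation}\label{dec2}
h_{k+1}\le h(u^{k+1},y^k)\le h_k-\frac{\|r\|^2}{4\Gamma}.
\end{equation}
Because $\rho\ge\nu\chi^2$, equations \eqref{hC} and \eqref{hsplit} give $h(u,y^k)\ge F_\cC\ge\min F$ for all $u$. As $h_0=F(u^0)$, summing \eqref{dec2} proves the second bound. We also obtain
\begin{equation}\label{rup}
\|r\|^2\le4\Gamma(h_k-F_\cC).
\end{equation}

For the reverse estimate, \eqref{res} gives $\|W_\cC u^k\|\le\chi\|r\|/\rho$ and $\|Pu^k\|\le\chi^2\|r\|/\rho$. It follows that $\|(I-P)\nabla q(u^k-Pu^k)\|\le\frac98\|r\|$. By \eqref{hC} and the strong convexity of $q$ on $\ker W_\cC$,
\[
h_k-F_\cC\le\frac{81}{128\mu}\|r\|^2+\frac{\chi^2}{2\rho}\|r\|^2\le\frac{\|r\|^2}\mu .
\]
With \eqref{dec2}, this gives $h_{k+1}-F_\cC\le(1-\frac\mu{4\Gamma})(h_k-F_\cC)$ whenever $\cC^k=\cC$. The sequence $h_k$ is nonincreasing. So at the $j$th index with $\cC^k=\cC$, inequality \eqref{rup} yields
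\[
\|r^k\|^2\le4\Gamma\Delta\exp\Big(-\frac{(j-1)\mu}{4\Gamma}\Big).
\]
Counting over the $2^m$ sets $\cC$ proves the first bound.
\end{proof}

Near the identity, the first bound matches Theorem \ref{thm:main} in the dimension, the penalty and the size of the data.

\begin{corollary}\label{cor:tight}
Let $\lambda=\tol=1$, $\beta>0$, $\rho\ge9(1+\beta)$ and $n\ge2$. Consider all $A,W\in\R^{n\times n}$ within $10^{-3}$ of $I$, all $b,u^0$ of norm at most $D$, and all $t_k\in[0,\rho]$. Let $\mathcal N$ be the largest number of iterations that Algorithm \ref{alg:gc} performs on such an input before it stops. There are absolute constants $c_0,c_1,c_2>0$ such that, if $\log D\ge c_0n\log(n\rho)$, then
\[
c_1\,2^n\frac{\rho}{1+\beta}\log D\ \le\ \mathcal N\ \le\ c_2\,2^n\frac{\rho}{1+\beta}\log D .
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{thm:main} with $K=\frac1{10}\log D$. For the upper bound take $\mu=0.999^2(1+\beta)$, $\nu=1.001^2(1+\beta)$ and $\bar t=\rho$. Since $\chi\le1/0.999$ and $\|W\|\le1.001$, condition \eqref{ass} holds. Moreover $\Gamma\le3\rho$ and $\Delta\le F(u^0)\le\rho D^2+n$, so $\log_+(4\Gamma\Delta)=O(\log D)$. Now apply Theorem \ref{thm:upper}.
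\end{proof}

\subsection{Complexity of Algorithm \ref{alg:frr}}

For comparison, we show that the full-row-rank algorithm has no exponential factor. As in \cite{Lu}, we count support changes through the decrease that each of them forces.

\begin{theorem}\label{thm:frr}
Assume \eqref{ass}. Suppose that $W$ has full row rank and that $t_k\ge\underline t>0$. Then Algorithm \ref{alg:frr} meets the stopping test within
\[
O\Big(\log\Big(2+\frac\Delta\lambda\Big)+m\log\Big(2+\frac{m\lambda}{\tol^2}\Big)\Big)
\]
iterations. The implied constant depends only on $\mu,\nu,\chi,\|W\|,\rho,\underline t,\bar t$, and is uniform when these range over a compact subset of $(0,\infty)$.
\end{theorem}

\begin{proof}
All constants below have the stated dependence. Put $H=h-\lambda\|y\|_0$, $a=Wu-y$ and $\tilde u=u-W^\dagger a$. As in \eqref{hC},
\[
H(u,y)=q(\tilde u)+\frac12\big(\rho\|a\|^2-\|W^\dagger a\|_Q^2\big).
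\]
The linear map $(u,y)\mapsto(\tilde u,a)$ has the inverse $u=\tilde u+W^\dagger a$, $y=W\tilde u$. Since $\rho\ge8\nu\chi^2$, the function $H$ is strongly convex. Its minimum is $\min q$, and its minimum subject to $y_\cC=0$ is $F_\cC-\lambda(m-|\cC|)$.

Let $D_k=\|(d^k,y^{k+1}-y^k)\|$. Identity \eqref{dec} holds with $W^\dagger(Wu^{k+1}-y^k)$ in place of $Pu^{k+1}$. By \eqref{system}, this vector has norm at most $\chi^2(\nu+t_k)\|d^k\|/\rho$. So Step 1 decreases $h$ by at least $\frac{t_k}2\|d^k\|^2$. Adding the decrease in Step 2 gives
\begin{equation}\label{frr1}
h_k-h_{k+1}\ge\underline t\,D_k^2/2 .
\end{equation}

The residual $r$ is an affine function of $(u,y)$, and $r^k=B_kd^k$. Hence $\|r^{k+1}\|=O(D_k)$. At the iterate $k+1$, the vectors $a=-(W^\dagger)^\top r/\rho$ and $\nabla_uH=-r-QW^\dagger a$ therefore have norm $O(D_k)$. Step 2 applies hard thresholding at level $\sqrt{2\lambda/(\rho+t_k)}$ to $\zeta=(\rho Wu^{k+1}+t_ky^k+z^{k+1})/(\rho+t_k)$, and at the new iterate
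\[
\nabla_yH=-z^{k+1}-\rho a=(\rho+t_k)(y^{k+1}-\zeta)-t_k(y^{k+1}-y^k).
\]
The entries of $y^{k+1}-\zeta$ vanish on $\supp y^{k+1}$ and are $O(\sqrt\lambda)$ elsewhere. By strong convexity, there is a constant $c$ such that
\begin{equation}\label{frr2}
\kkt_{k+1}^2\le cD_k^2,\qquad h_{k+1}-F_{\cC^{k+1}}\le cD_k^2,\qquad h_{k+1}-\min q\le cD_k^2+cm\lambda .
\end{equation}

Put $\vartheta=2c/(2c+\underline t)<1$ and $R_k=h_k-\min q-cm\lambda$. By \eqref{frr1} and \eqref{frr2}, $R_{k+1}\le\vartheta R_k$. Since $R_0\le\Delta+m\lambda$, we have $0\le h_k-\min q=O(m\lambda)$ from some index $k_0=O(\log(2+\Delta/\lambda))$ on, with $k_0\ge1$.

A support change at $k\ge1$ forces $D_k^2\ge2\lambda/(\rho+\bar t)$. By \eqref{frr1}, only $O(m)$ zero sets occur after $k_0$. Fix one of them, $\cC$. At each $k\ge k_0$ with $\cC^{k+1}=\cC$, inequalities \eqref{frr1} and \eqref{frr2} give
\[
0\le h_{k+1}-F_\cC\le\vartheta(h_k-F_\cC),\qquad \kkt_{k+1}^2=O(h_k-F_\cC).
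\]
At the first such $k$ we have $h_k-F_\cC=O(m\lambda)$. So the stopping test fails at only $O(\log(2+m\lambda/\tol^2))$ of these indices. Summing over the $O(m)$ sets finishes the proof.
\end{proof}

\begin{remark}
Fix $\beta$, $\lambda=\tol=1$ and $t_k=\rho\ge9(1+\beta)$. Take the instance of Theorem \ref{thm:main} with $K=\Theta(n\log n)$. From the same starting point, Algorithm \ref{alg:frr} stops after $O(n\log n)$ iterations, whereas Algorithm \ref{alg:gc} needs $\Theta(2^nn\log n)$.
\end{remark}

\section{Concluding remarks}\label{sec:end}

In the parameter range of Corollary \ref{cor:tight}, the bound obtained by letting ALMEMgc converge separately on every possible support is sharp up to a constant factor, even for matrices near the identity. The cause is visible in Lemma \ref{lem:y}. There a multiplier acts on the choice of support only through its product with $x_j$, so a tiny negative $x_j$ keeps an entry at zero however large its positive multiplier is. In ALMEMfrr the multiplier is added before thresholding, and a large multiplier releases the entry at once. Our example perturbs both $A$ and $W$. We do not know whether an exponential lower bound holds for well-conditioned problems with a fixed penalty when $A=I$ or $W=I$ exactly.

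\begin{thebibliography}{99}
\bibitem{BD} T. Blumensath and M. E. Davies, \emph{Iterative thresholding for sparse approximations}, J. Fourier Anal. Appl., 14 (2008), pp. 629--654.

\bibitem{EFOS} R. Estrin, M. P. Friedlander, D. Orban, and M. A. Saunders, \emph{Implementing a smooth exact penalty function for equality-constrained nonlinear optimization}, SIAM J. Sci. Comput., 42 (2020); arXiv:1910.04300.

\bibitem{Fle} R. Fletcher, \emph{A class of methods for nonlinear programming with termination and convergence properties}, in Integer and Nonlinear Programming, North-Holland, 1970, pp. 157--175.

\bibitem{GJM} B. G\"artner, M. Jaggi, and C. Maria, \emph{An exponential lower bound on the complexity of regularization paths}, J. Comput. Geom., 3 (2012), pp. 168--195.

\bibitem{KM} V. Klee and G. J. Minty, \emph{How good is the simplex algorithm?}, in Inequalities III, Academic Press, 1972, pp. 159--175.

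\bibitem{LP} G. Li and T. K. Pong, \emph{Global convergence of splitting methods for nonconvex composite optimization}, SIAM J. Optim., 25 (2015), pp. 2434--2460.

\bibitem{LMW} H. Lin, V. Mirrokni, and D. P. Woodruff, \emph{The condition-number barrier in sparse least squares}, arXiv:2608.02588, 2026.

\bibitem{Lu} Z. Lu, \emph{Iterative hard thresholding methods for $l_0$ regularized convex cone programming}, Math. Program., 147 (2014), pp. 125--154.

\bibitem{MY} J. Mairal and B. Yu, \emph{Complexity analysis of the Lasso regularization path}, in Proceedings of the 29th International Conference on Machine Learning, 2012; arXiv:1205.0079.

\bibitem{RX} H. Ren and G. Xiao, \emph{An augmented Lagrangian method with exact multipliers for non-separable composite $\ell_0$-$\ell_2$ regularization}, arXiv:2607.05073, 2026.

\bibitem{Song} J. Song, J. Li, Z. Yao, K. Ma, and C. Bao, \emph{Zero norm based analysis model for image smoothing and reconstruction}, Inverse Problems, 36 (2020), no. 11.

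\bibitem{Vat} A. Vattani, \emph{$k$-means requires exponentially many iterations even in the plane}, Discrete Comput. Geom., 45 (2011), pp. 596--616.
\end{thebibliography}

\end{document}
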